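# NEARLY MATCHING BOUNDS ON THE NUMBER OF CYCLES OF PARTITION METHODS FOR STRUCTURED CONCAVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partition methods solve a concave program with block diagonal constraints through a sequence of modified problems in which most sign restrictions are omitted for a chosen set of basic variables. A rule for choosing the bases is given. Coupling constraints and coupling variables are permitted. For a strictly concave objective, the number of cycles is bounded by a polynomial in the number of variables and in the double logarithm of the spread of the optimal multipliers. The work of selecting the bases is exponential and is not counted.

For $k$ two-variable blocks, a bounded number of additional constraints and a spread of at most $4^k$, the best possible number of cycles is shown to lie between constant multiples of $k^2/\log k$ and $k^2\log k$. The lower bound holds for deterministic methods even if they may evaluate the gradient anywhere. It also holds for randomized methods that use only modified problems, when the objective is merely concave and ties are resolved unfavorably.

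## §1. Introduction

Large programs commonly consist of nearly independent blocks, joined by coupling constraints and coupling variables. The partition method of Rosen [11], extended by Grigoriadis and Ritter [6] to both kinds of coupling and to concave objectives, eliminates a basis in each block and solves a modified problem in the remaining variables. If an eliminated variable turns out negative, the partitioning is revised and a new cycle begins. This is an instance of the relaxation strategy described in [5].

The number of cycles is shown in [6] to be finite, and between 3 and 57 cycles are reported there for small linear test problems. The finiteness argument yields only an exponential bound. It leaves open how many cycles are really required if the bases are chosen as well as possible.

Later work does not, to our knowledge, answer this question for a general concave objective. The randomized rules of Kalai [8] and of Matoušek, Sharir and Welzl [10] give subexponential bounds for abstract problems of this type. Clarkson's method [2] needs few subproblems, but the number of constraints in each is of the order of the squared dimension, which here usually means the whole problem. The strongly polynomial algorithms recently announced in [3, 14] work with explicit linear or quadratic data. In the other direction, Schurr and Szabó [12] proved that deterministic algorithms need $\Omega(k^2/\log k)$ queries to find the sink of an acyclic unique sink orientation of the $k$-cube. Their orientations are not required to come from a concave function, and their queries reveal no numerical values.

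This paper gives upper and lower bounds for methods that learn about the objective through the modified problems. The upper bound applies to arbitrary constraints of the form treated in [6]. The two bounds nearly meet for $k$ blocks of two variables, with a bounded number of additional constraints and a multiplier spread of at most $4^k$. If at most $a$ sign restrictions have positive multipliers, where $2\log_2k\le a\le k$, the best method then needs between $\Omega(ka/\log k)$ and $O(ka\log k)$ cycles. Thus each binding restriction can cost about $k$ cycles, although every block may change its basis in every cycle.

The rule uses the halving principle of learning theory [9], with exponential work between queries as in [1]. It also uses the normalization of Tyler [13] and Forster [4], restricted to a heavily populated subspace as in [7]. The lower bounds borrow from [12] the idea of giving up only $\log k$ coordinates for every $k$ queries.

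The problem and the class of methods are defined in section 2. Section 3 describes the rule, and section 4 the difficult problems. The upper bound is verified in section 5 and the lower bounds in section 6. The last section discusses the limits of the results.

## §2. The Non-Linear Problem

The primal problem $P$ is:

Maximize

$$F(z),\qquad z=(y,x_1,\dots,x_k)\in\mathbb R^n,\tag{2.1}$$

subject to

$$\sum_{j=1}^kA_jx_j+D_0y=b_0,\tag{2.2}$$

$$B_jx_j+D_jy=b_j\qquad(j=1,\dots,k),\tag{2.3}$$

$$z\ge0.\tag{2.4}$$

Here $F$ is concave and differentiable on $\mathbb R^n$, the vector $y$ has $n_0$ components, and each $B_j$ has full row rank. The data are arbitrary real numbers. A prime denotes transposition.

A *modified problem* $M$ is obtained by choosing a basis of each $B_j$ and canceling the sign restrictions of the basic variables. Up to $q$ of these may be restored as "additional constraints". We assume that $P$ and all modified problems attain their maxima, and we write $F^*$ for the optimal value of $P$.

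A *partition method* knows (2.2)–(2.4) but not $F$. In each *cycle* it chooses a modified problem and receives an optimal solution, together with $F$ and $\nabla F$ at that point. The choice may depend in any way on earlier answers. We call a cycle *exact* if its value is $F^*$. A non-negative solution of $M$ is optimal for $P$, and can occur only in an exact cycle. If $F$ is strictly concave, every exact cycle delivers the optimal solution of $P$.

Write (2.3) as $Cz=b$, and let $L$ be the null space of $C$, of dimension $s\ge1$. A *circuit* is a non-zero vector of $L$ with minimal support. Let $N$ be the number of circuits, counted up to scalar multiples. Always $N\le2^n$. If $n_0=0$ and block $j$ has $n_j$ variables, then $N\le\sum_j2^{n_j}$.

Let $z^*$ be optimal for $P$, and let $w^*\ge0$ be a Kuhn–Tucker multiplier for (2.4). Concavity and $w^{*\prime}z^*=0$ give

$$F(z)\le F^*-w^{*\prime}z\quad\text{for all $z$ satisfying (2.2)–(2.3).}\tag{2.5}$$

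Two parameters of $w^*$ will be used:

- The integer $a$, $1\le a\le n$, is an upper bound on the number of its positive components.
- The *spread* $\rho$ is the ratio of the largest to the smallest non-zero value of $|w^{*\prime}g|$, over the circuits with $\|g\|_\infty=1$. If all these values vanish, we put $\rho=1$.

Neither parameter need be known to the method.

The rule rests on the following observation. By (2.5), every inexact cycle yields the inequality $w^{*\prime}z<0$. We keep a finite list of candidates for $w^*$ and choose $M$ so that *every* possible answer refutes a fraction $1/(8s)$ of them by a definite relative margin (Lemma 3). Because of this margin, it suffices that some candidate agree with $w^*$ in the exponent and the leading digits of each number $w^{*\prime}g$. The spread therefore enters only through its double logarithm (Theorem 1).

## §3. The Algorithm

Put

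$$\gamma=\frac1{4s^2N},\qquad\eta=\frac{\gamma}{12s}=\frac1{48s^3N}.\tag{3.1}$$

We say that $w$ *represents* $w^*$ if, after $w^*$ is multiplied by a suitable positive number,

$$|w'g-w^{*\prime}g|\le\eta\,|w'g|\quad\text{for every circuit }g.\tag{3.2}$$

For integers $1\le a\le n$ and $\lambda\ge\log_2(nN)$, Lemma 1 constructs a finite set $H(a,\lambda)$ of non-negative vectors, none of them orthogonal to $L$.

The method begins with one arbitrary cycle. It then performs rounds with $\Lambda=1,2,4,\dots$. At the start of a round, the list $H$ is the union of the sets $H(a,\lambda)$ with $a\lambda\le\Lambda$. The following steps are repeated until $H$ is empty.

**A) Choice of prices.** Project the members of $H$ orthogonally on $L$, keeping multiplicities. Find a subspace $V\subseteq L$, of some dimension $r\ge1$, that contains at least a fraction $r/s$ of the projections. Find also a linear isomorphism $G:V\to\mathbb R^r$ such that the unit vectors $\hat v=Gv/\|Gv\|$ satisfy

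$$\operatorname{avg}\ \hat v\hat v'=\frac1rI.\tag{3.3}$$

The average is over the projections $v$ lying in $V$. Such $V$ and $G$ exist by Lemma 2.

For $g\in L$ define $\tilde g\in\mathbb R^r$ by the condition $\tilde g'Gv=g'v$ for all $v\in V$. Choose $\hat p\in\mathbb R^r$ with

$$\|\hat p-\operatorname{avg}\hat v\|\le\frac1{2r},\qquad|\hat p'\tilde g|\ge\gamma\|\tilde g\|\quad\text{for every circuit }g,\tag{3.4}$$

and put $p=G^{-1}\hat p$.

**B) Choice of the partitioning.** Solve the linear program

$$\text{minimize }p'z\quad\text{subject to }Cz=b,\ z\ge0.\tag{3.5}$$

Let $J$ be a basis that is both primal and dual feasible, and let $z^J$ be its basic solution.

The columns of $J$ belonging to block $j$ are linearly independent. Complete them to a basis of $B_j$. The total number of columns added equals the number of $y$-columns in $J$, and so is at most $n_0$. Form $M$ from these bases, taking the sign restrictions of the added columns as additional constraints. Then $M$ enforces $z_i\ge0$ for every $i\notin J$.

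**C) Revision of the list.** Let $z$ be the solution of $M$. If $z\ge0$, stop. Otherwise write

$$\Delta=z-z^J=\sum_{i\notin J}z_ig^i,\tag{3.6}$$

where $g^i$ is the circuit whose $i$-th component is one and whose other components outside $J$ are zero. Delete from $H$ every $w$ with

$$w'\Delta\ge\eta\sum_{i\notin J}z_i\,|w'g^i|.\tag{3.7}$$

**Remark:**

At most $n_0$ additional constraints are present in any cycle. Hence the modified problems are no larger than those of [6].

## §4. The Two-Variable Case — Difficult Problems

Let block $j$ consist of the single equation $x_j^++x_j^-=2$. There are no coupling constraints. There is one coupling variable $y\ge0$, which enters only the objective. Here $n=2k+1$ and $s=N=k+1$.

For these problems we write $x_j=(x_j^+-x_j^-)/2$ and take

$$F=-f(x,y)-\sum_j(x_j^++x_j^--2)^2$$

with $f$ convex. Then $P$ becomes:

$$\text{minimize }f(x,y)\quad\text{subject to }-1\le x_j\le1\ \ (j=1,\dots,k),\quad y\ge0.\tag{4.1}$$

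The function $F$ is strictly concave if $f$ is strictly convex. The positive components of $w^*$ are the absolute values of the non-zero components of $\nabla f$ at the optimum, and $\rho$ is the ratio of the largest of them to the smallest.

A modified problem is described by a set $Z$ of at most $q$ indices and by signs $\sigma_j=\pm1$ for $j\notin Z$. Its constraints are

$$\sigma_jx_j\ge-1\ \ (j\notin Z),\qquad|x_j|\le1\ \ (j\in Z),\qquad y\ge0.\tag{4.2}$$

Let $k\ge4$ and $d=\lfloor\log_2k\rfloor-1$, so that $k/4<2^d\le k/2$. Fix an integer $R$ with $1\le R\le k/(2d)$. Consider a complete binary tree with $2^d$ leaves, in which the two edges leaving each inner node are marked $+1$ and $-1$.

A *scenario* $\omega$ is a sequence of $R+1$ leaves, one from each of $R+1$ copies of this tree. The inner nodes of tree $i$ are labeled, in a fixed order, by the $2^d-1$ smallest indices that do not occur on the paths to the first $i-1$ chosen leaves. There are enough indices because $Rd+2^d\le k$.

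The $i$-th leaf determines a vector $h_i\in\mathbb R^k$. If the $t$-th node of its path ($t=1,\dots,d$) has label $j$ and is left by an edge marked $\tau$, the $j$-th component of $h_i$ is $2^t\tau$. All other components are zero. The supports of the $h_i$ are disjoint, and $\|h_i\|_1<2^{d+1}$. Put

$$h_\omega=\sum_{i=1}^{R+1}\theta^ih_i,\qquad\theta=2^{-(d+2)}.\tag{4.3}$$

In the difficult problems, the gradient of $f$ at the optimum is a positive multiple of $(h_\omega,0)$. They therefore have

$$a=(R+1)d,\qquad\rho\le2^{d+(d+2)R}\le4^k.\tag{4.4}$$

We say that the modified problem $(\sigma,Z)$ *reaches* the root of each tree. From a reached node with label $j$ it reaches both children if $j\in Z$, and otherwise only the child along the edge marked $\sigma_j$. It thus reaches at most $q+1$ leaves of each tree.

Define $e^i\in\mathbb R^k$ to have component $\sigma_j$ if $j\notin Z$ labels a reached node of tree $i$, and zero otherwise. This is a recession direction of (4.2), and it depends on $\omega$ only through the first $i-1$ leaves. An answer in the direction $e^i$ is compatible with every leaf of tree $i$ that was not reached (Lemma 4). Each tree must consequently be searched almost leaf by leaf, while its completion uses up only $d$ indices.

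## §5. Verification of the Method

**Lemma 1**

For integers $1\le a\le n$ and $\lambda\ge\log_2(nN)$ there is a set $H(a,\lambda)$ of at most $2^{13a\lambda}$ non-negative vectors, none orthogonal to $L$, with the following property. Every $w^*\ge0$ that is not orthogonal to $L$, has at most $a$ positive components, and has spread at most $2^{2^\lambda}$ is represented by a member of $H(a,\lambda)$.

**Proof:**

Take $N$ circuits with $\|g\|_\infty=1$, one from each class of multiples. Scale every vector $w$ of the stated kind so that its non-zero values $|w'g|$ lie in $[1,2^{2^\lambda}]$.

Put $\ell=2^\lambda/\eta$, so that $(1+\eta)^\ell\ge2^{2^\lambda}$. Consider the $m=N(2\ell+3)$ equations

$$w'g=0,\qquad w'g=\pm(1+\eta)^t\quad(t=0,\dots,\ell).$$

In a coordinate subspace of dimension $a$ they determine at most $\sum_{t\le a}2^t\binom mt\le(2m+1)^a$ faces of all dimensions. This is the usual bound for an arrangement of hyperplanes.

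In each such subspace, select one scaled vector from every face that contains one. Two scaled vectors in the same face give each circuit values of the same sign, with ratio at most $1+\eta$ when non-zero. This implies (3.2).

Finally, $2m+1\le5N\ell=240\cdot2^\lambda s^3N^2\le2^{12\lambda}$, and there are at most $n^a\le2^{a\lambda}$ coordinate subspaces. ∎

The next statement is known (see [4, 7, 13]). A proof is included for completeness.

**Lemma 2**

The subspace $V$ and the map $G$ required in step A exist.

**Proof:**

Choose $V$ of least dimension $r\ge1$ among the subspaces that contain a fraction at least $(\dim V)/s$ of the projections. The space $L$ is one such subspace. Identify $V$ with $\mathbb R^r$ and consider only the projections in $V$. By minimality, a subspace of dimension $t$, $0<t<r$, contains a fraction less than $t/r$ of them.

Let $\Phi(G)=\operatorname{avg}\log\|Gv\|$ for $\det G=1$. We show that $\Phi$ attains its minimum. By polar decomposition it suffices to consider positive definite $G$, with eigenvalues $\mu_1\ge\dots\ge\mu_r$.

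From an unbounded sequence of such matrices, take a subsequence along which $\mu_1\to\infty$ and orthonormal eigenvectors converge to $u_1,\dots,u_r$. Let $t(v)$ be the first index $t$ with $u_t'v\ne0$. Then $\log\|Gv\|\ge\log\mu_{t(v)}-O(1)$. For $t<r$, the fraction $\varphi_t$ of vectors with $t(v)\le t$ exceeds $t/r$. Summation by parts and $\sum_t\log\mu_t=0$ give

$$\Phi(G)\ge\sum_{t<r}\Big(\varphi_t-\frac tr\Big)\log\frac{\mu_t}{\mu_{t+1}}-O(1)\longrightarrow\infty.$$

Hence a minimizer $G$ exists. Differentiating $\Phi(e^{\varepsilon X}G)$ at $\varepsilon=0$ shows that $\operatorname{avg}\hat v'X\hat v=0$ for every $X$ of trace zero. This is (3.3). ∎

**Lemma 3**

Steps A and B can be carried out. If the method does not stop in step C, it deletes at least a fraction $1/(8s)$ of $H$.

**Proof:**

Draw $\hat p$ uniformly from the cube of side $r^{-3/2}$ centered at $\operatorname{avg}\hat v$. The first condition of (3.4) then holds. A unit vector has a component of absolute value at least $r^{-1/2}$, so a given circuit violates the second condition with probability at most $2\gamma r^2$. Since $2\gamma r^2N\le1/2$, a suitable $\hat p$ exists. Note that $\|\hat p\|\le3/2$.

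We claim that, for every $u\in\mathbb R^r$ with $u'\hat p\ge0$,

$$u'\hat v\ge\frac{\|u\|}{8r}\quad\text{for at least a fraction $\frac1{8r}$ of the }\hat v.\tag{5.1}$$

The case $u=0$ is trivial, so let $\|u\|=1$ and put $\xi=u'\hat v\in[-1,1]$. By (3.3), $\operatorname{avg}|\xi|\ge\operatorname{avg}\xi^2=1/r$. By (3.4), $\operatorname{avg}\xi\ge-1/(2r)$. Hence the positive part of $\xi$ has average at least $1/(4r)$. Values below $1/(8r)$ contribute at most $1/(8r)$ to this average, and no value exceeds one. This proves (5.1).

The program (3.5) is feasible because $P$ is. If it were unbounded, some $g\in L$ with $g\ge0$ would have $p'g<0$. Applying (5.1) to $u=-\tilde g\ne0$ would give a candidate with $w'g<0$, which is impossible since $w\ge0$. Thus $J$ exists, and dual feasibility means that $p'g^i\ge0$ for all $i\notin J$.

The coefficients $z_i$ in (3.6) are non-negative. Therefore (3.4) gives

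$$\tfrac32\|\tilde\Delta\|\ge\hat p'\tilde\Delta\ge\gamma\sum_{i\notin J}z_i\|\tilde g^i\|\ge0.$$

Apply (5.1) to $u=\tilde\Delta$. For each candidate $w$ so obtained, with projection $v$,

$$w'\Delta=\|Gv\|\,\hat v'\tilde\Delta\ \ge\ \frac{\gamma}{12r}\sum_{i\notin J}z_i\|Gv\|\,\|\tilde g^i\|\ \ge\ \eta\sum_{i\notin J}z_i|w'g^i|.$$

These candidates are deleted, and they form at least a fraction $(r/s)/(8r)=1/(8s)$ of $H$. ∎

**Theorem 1**

Let $P$ satisfy the assumptions of section 2, and put

$$\lambda=\big\lceil\log_2\max\{nN,\ \log_2\rho\}\big\rceil.$$

The algorithm uses at most $n_0$ additional constraints per cycle, and one of its first $1+336\,sa\lambda$ cycles is exact. If $F$ is strictly concave, it stops with the optimal solution of $P$ within this number of cycles.

**Proof:**

If $w^*$ is orthogonal to $L$, then $w^{*\prime}z=w^{*\prime}z^*=0$ on (2.3), and the first cycle is exact by (2.5). Suppose it is not orthogonal.

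A round starts with at most $\Lambda^22^{13\Lambda}\le2^{15\Lambda}$ candidates. By Lemma 3 it lasts at most $84s\Lambda$ cycles. Consider the first round with $\Lambda\ge a\lambda$. By Lemma 1 its list contains a vector $w$ that represents $w^*$.

In an inexact cycle, (2.5) gives $w^{*\prime}z<0$. Since $w^{*\prime}z^J\ge0$, we have $w^{*\prime}\Delta<0$. With $w^*$ scaled as in (3.2),

$$w'\Delta\le w^{*\prime}\Delta+\eta\sum_{i\notin J}z_i|w'g^i|<\eta\sum_{i\notin J}z_i|w'g^i|.$$

Thus $w$ is not deleted, and this round cannot end without an exact cycle. Its value of $\Lambda$ is less than $2a\lambda$. The rounds up to and including it therefore contain at most $84s\cdot4a\lambda$ cycles. ∎

## §6. Verification of the Lower Bounds

Throughout this section $k$, $d$ and $R$ are as in section 4.

**Lemma 4**

If a modified problem does not reach the $i$-th leaf of $\omega$, then

$$\sum_{t=1}^m\theta^th_t'e^i\le-\theta^i\qquad(i\le m\le R+1).$$

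In particular $h_\omega'e^i<0$.

**Proof:**

For $t<i$ the supports of $h_t$ and $e^i$ are disjoint.

Let the last reached node on the path to the $i$-th leaf be the $\nu$-th. Its label is not in $Z$, and the path leaves it against $\sigma$, so it contributes $-2^\nu$ to $h_i'e^i$. The earlier nodes contribute at most $2^\nu-2$, and the later ones nothing. Hence $h_i'e^i\le-2$.

The terms with $t>i$ total at most $\theta^i2^{d+1}\theta/(1-\theta)\le\theta^i$. ∎

We shall need a differentiable substitute for the maximum. Let $\psi(t)=|t|$ for $|t|\ge1$ and $\psi(t)=(1+t^2)/2$ otherwise, and put

$$u\vee v=\tfrac12\big(u+v+\psi(u-v)\big).$$

This function is convex, continuously differentiable and non-decreasing in each argument. It lies between $\max(u,v)$ and $\max(u,v)+1/4$. Where $|u-v|\ge1$, it agrees with the maximum in value and first derivatives. Also $(u+c)\vee(v+c)=(u\vee v)+c$. Hence the class of differentiable functions of the form "$\|z\|^2$ plus a convex function" is closed under $\vee$.

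In the next theorem, a *request* is either a cycle or an evaluation of $F$ and $\nabla F$ at an arbitrary point.

**Theorem 2**

Consider any deterministic method that uses at most $q$ additional constraints per cycle, and put

$$T=R\left\lfloor\frac{2^d-1}{q+1}\right\rfloor.$$

There are two problems (4.1), with differentiable and strictly convex $f$ and with parameters (4.4), such that:

a) the first $T$ requests receive the same answers in both;

b) none of these requests is an exact cycle;

c) for some $j$, the optimal solution has $x_j=-1$ in one problem and $x_j=1$ in the other.

**Proof:**

We write $z=(x,y)$, and we replace the bounds $\pm1$ in (4.1)–(4.2) by $\pm\beta$. The number $\beta>0$ will not depend on the method, so a change of scale in $x$ restores the original bounds. The closed $\delta$-neighborhood of a set $Y$ is denoted by $Y^\delta$.

*1) Positions.* For a set $\Omega$ of scenarios, let

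$$U(\Omega)=\{(x,y):h_\omega'x<0\text{ for all }\omega\in\Omega\}.$$

A *position* consists of a non-empty set $\Omega$, a compact convex set $S$, an open convex set $K$ and a number $y_0$, such that

$$S\subset U(\Omega)\cap K,\qquad(0,y_0)\in K.$$

Initially $\Omega$ contains all scenarios, $S$ is empty, $K=\{y>0\}$ and $y_0=1$. The $T$ requests are divided into $R$ stages of equal length. During stage $i$, the scenarios in $\Omega$ share their first $i-1$ leaves. A request changes the position as follows; whatever is not mentioned stays fixed.

*Case I: a cycle $(\sigma,Z)$.* Remove from $\Omega$ the scenarios whose $i$-th leaf is reached. At most $2^d-1$ leaves are removed in a whole stage, so $\Omega$ stays non-empty.

By Lemma 4, the point $c=(\varepsilon e^i,y_0)$ lies in $U(\Omega)\cap K$ for small $\varepsilon>0$. It satisfies the constraints of the modified problem for every $\beta>0$. Put $E=\operatorname{conv}(S\cup\{c\})$, and replace $S$ by $E^\delta$, with $\delta>0$ so small that $E^\delta\subset U(\Omega)\cap K$.

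*Case II: an evaluation at a point $\bar z$.* Choose $y_1\ne y_2$ with $(0,y_b)\in K$, and put $Y_b=\operatorname{conv}(S\cup\{(0,y_b)\})$ for $b=1,2$. The only point of $Y_b$ outside $U(\Omega)$ is $(0,y_b)$. Hence $Y_1\cap Y_2\subset U(\Omega)$. By compactness there is a $\delta>0$ with

$$Y_1^\delta\cap Y_2^\delta\subset U(\Omega),\qquad Y_1^\delta\cup Y_2^\delta\subset K.$$

These choices are made without regard to $\bar z$. There are now three possible outcomes.

- Outcome 0 occurs if $\bar z\in Y_1^\delta\cap Y_2^\delta$. Replace $S$ by this intersection.
- Otherwise the outcome is the first $b\in\{1,2\}$ with $\bar z\notin Y_b^\delta$. Replace $K$ by the interior of $Y_b^{\delta/4}$, and $y_0$ by $y_b$.

At the end of stage $i$, retain only the scenarios with one fixed surviving $i$-th leaf.

As the requests proceed, $S$ and $U(\Omega)$ grow and $K$ shrinks. A position depends only on its *history*, that is, on the sequence of modified problems and of outcomes of evaluations. There are finitely many histories of length $T$. We may therefore fix $\beta$ so small that, in every final position,

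$$[-\beta,\beta]^k\times\{y_0\}\subset K,\qquad h_\omega'x<-\beta\|h_\omega\|_1\ \text{ on }S\quad(\omega\in\Omega).\tag{6.1}$$

*2) The objective.* Along a history, define $f_0=\|z\|^2$. If request $t$ is an evaluation, put $f_t=f_{t-1}$. If it is a cycle, put

$$f_t=f_{t-1}+\mu_t\operatorname{dist}(z,E)^2,\qquad\mu_t=f_{t-1}(c)/\delta^2.$$

In the latter case $f_t(c)=f_{t-1}(c)>0$ and $f_{t-1}\ge0$. Hence the minimizer of $f_t$ under the constraints of this cycle lies in $E^\delta$, which is the new $S$. Moreover, all terms added after request $t$ vanish, with their gradients, on the set $S$ present after request $t$.

Take a final position and a scenario $\omega\in\Omega$. Let $x_\omega=-\beta\operatorname{sgn}h_\omega$, componentwise, and $z_\omega=(x_\omega,y_0)$. Put

$$Q(z)=f_T(z_\omega)+1+\kappa h_\omega'(x-x_\omega)+\|z-z_\omega\|^2.$$

By (6.1), we can take $\kappa>0$ so large that $Q\le-1$ on $S$. Let $\phi_T=f_T\vee Q$.

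Now proceed backward, for $t=T,\dots,1$. If request $t$ is an evaluation with outcome $b\in\{1,2\}$, put

$$\phi_{t-1}=\phi_t\vee W_t,\qquad W_t=\|z\|^2+\nu_t\big(\operatorname{dist}(z,Y_b)^2-\delta^2/4\big).$$

Otherwise put $\phi_{t-1}=\phi_t$. The constant $\nu_t$ is taken so large that

$$W_t\le-1\ \text{ on }Y_b^{\delta/4},\qquad W_t\ge\phi_t+1\ \text{ outside }Y_b^\delta.\tag{6.2}$$

We require (6.2) for *all* functions $\phi_t$ that arise from continuations of the first $t$ steps and from final choices of $\omega$. This is possible because they are finite in number and grow at most quadratically. Consequently $W_t$ depends only on the first $t$ steps of the history.

The objective is $f=\phi_0$. It is differentiable and has the form $\|z\|^2$ plus a convex function. It is therefore strictly convex, and all the required minima are attained.

*3) The answers.* All $\phi_t$ are non-negative. By (6.2), $f=\phi_T$ on the final set $K$. Hence $f$ agrees, in value and gradient, with $f_T$ on the final set $S$ and with $Q$ at $z_\omega$.

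It follows that a cycle at step $t$ is solved by the minimizer of $f_t$, since the first order conditions are the same. An evaluation with outcome 0 is also answered by $f_t$. For an evaluation with outcome 1 or 2 we have $\phi_{t-1}=W_t$ near $\bar z$, so the answer is determined by $W_t$ and its predecessors.

In every case the answer is independent of the later steps and of $\omega$. We may thus run the method for $T$ requests with these answers and choose $\omega\in\Omega$ afterward. This gives a).

Every cycle returns a point of $S$, which is infeasible by (6.1). By strict convexity this gives b).

Finally, $\nabla f(z_\omega)=(\kappa h_\omega,0)$. Thus $z_\omega$ is the optimal solution and (4.4) holds. The last leaf is still unrestricted in $\Omega$. Two choices of it on opposite sides of the root give c). ∎

**Theorem 3**

There is a finite family of problems (4.1), with differentiable convex $f$ and parameters (4.4), and a fixed choice of an optimal solution for each of their modified problems, with the following property. Every randomized partition method that uses at most $q$ additional constraints per cycle needs, on some member of the family, an expected number of at least

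$$\frac{R+1}2\left(\frac{2^d}{q+1}-1\right)$$

cycles before its first exact cycle.

**Proof:**

For a scenario $\omega$, put

$$\alpha_i(x)=i+\sum_{t=1}^i\theta^t\big(h_t'x+\|h_t\|_1\big),\qquad f=(\cdots(\alpha_0\vee\alpha_1)\vee\cdots)\vee\alpha_{R+1}.$$

The variable $y$ plays no role and is returned as zero. Let $x^i=-\operatorname{sgn}(h_1+\dots+h_i)$, with $x^0=0$.

On the feasible set, $f\ge\alpha_{R+1}\ge R+1$. At $x^{R+1}$ we have $\alpha_t=t$ for all $t$, so $f=R+1$ and $\nabla_xf=h_\omega$ there. This point is therefore optimal, and (4.4) holds.

A modified problem that reaches the $t$-th leaf enforces $h_t'x+\|h_t\|_1\ge0$. If it reaches all $R+1$ leaves it is exact, and we return $x^{R+1}$.

Otherwise let the $i$-th leaf be the first one not reached. Then $f\ge\alpha_{i-1}\ge i-1$ under (4.2). We return

$$x=x^{i-1}+(R+3)\theta^{-(R+1)}e^i,$$

which satisfies (4.2). At this point $\alpha_t=t$ for $t<i$. For $t\ge i$, Lemma 4 and $\sum_t\theta^t\|h_t\|_1\le1$ give $\alpha_t\le(R+2)-(R+3)=-1$. Thus $f(x)=i-1$ and $\nabla_xf=\nabla\alpha_{i-1}$. The point is optimal for the modified problem, and the cycle is inexact. We call it an *$i$-failure*. Its answer depends only on the first $i-1$ leaves.

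Choose $\omega$ uniformly at random. We may assume that the method reaches an exact cycle with probability one. Fix $i$, the random choices of the method, and the first $i-1$ leaves. Until some cycle reaches all of the first $i$ leaves, the answers do not depend on the rest of $\omega$, so the method follows a fixed sequence of modified problems.

Each member of this sequence that reaches the first $i-1$ leaves reaches at most $q+1$ leaves of tree $i$. With $m=2^d/(q+1)$, the probability of at least $t$ $i$-failures before the first exact cycle is therefore at least $1-t/m$. Their expected number is at least

$$\sum_{t\ge1}\max(0,1-t/m)\ge(m-1)/2.$$

Summing over $i$ gives the bound on average over $\omega$, and hence for some $\omega$. ∎

**Corollary 1.** Fix $q$. Consider the problems (4.1) in which $f$ is strictly convex, $\rho\le4^k$, and at most $a$ multipliers are positive, where $2\log_2k\le a\le k$. For large $k$, the least worst-case number of cycles of a deterministic partition method is

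$$\Omega\!\left(\frac{ka}{\log k}\right)\qquad\text{and}\qquad O(ka\log k).$$

If $f$ is only required to be convex and any optimal solution of $M$ may be returned, the same bounds hold for the expected number of cycles that a randomized method needs to reach an exact cycle.

**Proof:**

In Theorem 1 we have $s=k+1$ and $\lambda=O(\log k)$. The column of $y$ is zero and is never basic, so the algorithm needs no additional constraints. For the lower bounds, apply Theorems 2 and 3 with $R=\min\{\lfloor a/d\rfloor-1,\ \lfloor k/(2d)\rfloor\}$. ∎

## §7. Computational Aspects

The theorems count cycles and not arithmetic operations. The list in section 3 is exponentially long, so the rule is not proposed for use as it stands, and no numerical tests are reported. It shows that the modified problems of [6] already supply enough information for rapid termination. Whether comparable bases can be selected with polynomial work remains open.

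Theorem 1 falls short of a bound that depends on the dimensions alone. For arbitrary constraints it gives $O(n^2(n+\log\log(2+\rho)))$ cycles, which is polynomial even for a doubly exponential spread. We have not been able to remove the term in $\rho$, nor to show that it is necessary.

The lower bounds concern modified problems formed by omitting sign restrictions. They do not cover methods that also solve subproblems with variables fixed at their bounds. Theorem 3 relies on the choice among tied solutions and does not allow separate gradient evaluations. It leaves open whether randomization helps for strictly concave objectives.

Some limit on the additional constraints is essential, since (4.1) is solved in one cycle when $q=k$. Theorems 2 and 3 show how much they can gain: for $q+1\le k/8$, the worst case still requires $\Omega\big(k^2/((q+1)\log k)\big)$ cycles.
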